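\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{pptn}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nego}{\mathrm{nego}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Conv}{\mathrm{Conv}}
\newcommand{\out}[1]{\langle #1\rangle}

\title{Subgame-perfect Equilibria for Mean-payoff Expressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pure subgame-perfect equilibria (SPEs) in games on finite graphs whose payoffs are mean-payoff expressions. These are built from limit-inferior and limit-superior averages using minimum, maximum and sum. The games may be concurrent, with observable actions and an explicit transition table. The $\eps$-SPE constrained existence problem was known to be NP-complete for turn-based games in which each payoff is a single limit inferior. We prove that it is decidable, and $\Sigma_3^p$-complete, provided that no player's expression contains both kinds of limits. Without that proviso it is undecidable, as a consequence of a theorem of Velner. It stays in NP when each payoff is a maximum of minima of limits inferior, or a minimum of limits superior. This includes mean-payoff games defined with a limit superior.
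\end{abstract}

\section{Introduction}

A strategy profile is a subgame-perfect equilibrium (SPE) if there is no history after which a player gains by changing strategy alone. It is an $\eps$-SPE if no such gain exceeds $\eps$. The punishments that sustain an SPE must therefore be acceptable to the players who carry them out. In games of infinite duration, they must also work against a player who deviates infinitely often.

The \emph{$\eps$-SPE constrained existence problem} asks whether a game has an $\eps$-SPE whose payoffs lie between given thresholds. For mean-payoff games, Brice, Raskin and van den Bogaard~\cite{BRB21} characterized the $\eps$-SPE plays through their negotiation function, and placed the problem in 2-\textsc{ExpTime}. They later proved it NP-complete~\cite{BRB22}. Both results concern turn-based games in which each payoff is the limit inferior of one average. Even the limit superior is expressly left aside in~\cite[footnote~1]{BRB22}. In this paper, each player may combine any number of averages.

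\medskip\noindent\textbf{Contributions.}
We allow each payoff to be a \emph{mean-payoff expression}, formed from averages with $\min$, $\max$ and $+$. An expression is \emph{lower} if all its averages are limits inferior, and \emph{upper} if they are all limits superior. A game is \emph{unmixed} if every player's expression is lower or upper; different players may use different kinds. Strategies are pure, and the players may act concurrently, provided that actions are observed. We obtain the following classification.

\begin{center}
\begin{tabular}{p{6.6cm}ll}
Each player's payoff is & Complexity & \\ \hline
a lower or an upper expression & $\Sigma_3^p$-complete & Thms.~\ref{t:easy},~\ref{t:hard}\\
a maximum of minima of limits inferior, or a minimum of limits superior & NP-complete & Thm.~\ref{t:np}\\
an arbitrary expression & undecidable & Thm.~\ref{t:undec}
\end{tabular}
\end{center}

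The first line is our main result. The second line contains the theorem of~\cite{BRB22}, and inherits its lower bound from~\cite{BRB21}. The third is a short consequence of~\cite{Vel15}, and shows that the restriction to unmixed games cannot be dropped. We also extend the fixed point characterization of~\cite{BRB21} to unmixed games (Corollary~\ref{c:char}).

The NP algorithm of~\cite{BRB22} uses one family of punishments per vertex. Against a player with several averages, the punishers may have to switch forever between different such families. Our main step is to describe which collections of families suffice (Theorems~\ref{t:lower} and~\ref{t:upper}). For a lower expression, every vector of averages that would be too profitable must be ruled out by some family. For an upper expression, the vertices split into layers. Each layer carries one vector bounding the averages, and that bound must be enforceable in every nonnegative direction.

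\medskip\noindent\textbf{Related works.}
Requirements and negotiation come from~\cite{BRB21}, which builds on Flesch and Predtetchinski~\cite{FP17}. That line of work is gathered in~\cite{Bri26a} and adapted to weak SPEs in~\cite{Bri26b}. From~\cite{BRB22} we take three ideas: repeating a punishing cycle before an acceptable play, applying Kopczy\'nski's theorem~\cite{Kop06} to the punishers, and bounding the size of a fixed point through polyhedra. Player-specific worst punishments go back to Abreu~\cite{Abr88}. Ummels and Wojtczak~\cite{UW11} treat Nash equilibria in concurrent mean-payoff games.

Mean-payoff expressions were introduced in~\cite{CDE10}. Here all their averages are read on the game graph itself. Zero-sum games with conjunctions of mean-payoff conditions are solved in~\cite{VCD15}, whereas general Boolean combinations are undecidable~\cite{Vel15}. Our treatment of upper expressions uses Blackwell's approachability argument~\cite{Bla56}. It is close to the hyperplane separation technique of Chatterjee and Velner~\cite{CV13}, and its layers resemble Zielonka's decompositions~\cite{Zie98}. We know of no earlier decision procedure for SPEs with such payoffs.

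\medskip\noindent\textbf{Structure of the paper.}
Section~\ref{s:back} fixes the model. Section~\ref{s:nego} adapts negotiation to it. Section~\ref{s:schemes} introduces schemes, our finite descriptions of punishments. Section~\ref{s:analysis} uses them to analyze the negotiation function, and Section~\ref{s:concl} derives the complexity results. Full proofs are in the appendices.

\section{Background}\label{s:back}

\begin{defi}[Arena]
An \emph{arena} has a finite set $\Pi$ of players, a finite set $V$ of vertices, an initial vertex $v_0$, and a nonempty finite set $A_i(v)$ of actions for each player $i$ and vertex $v$. A \emph{move} from $v$ consists of $v$ and one action in $A_i(v)$ for each $i$. Every move has a \emph{target} vertex. The arena is \emph{turn-based} if at each vertex at most one player, its owner, has several actions.
\end{defi}

We write $E$ for the set of moves and view $(V,E)$ as a multigraph. We assume that every vertex is accessible from $v_0$. A \emph{play} is an infinite path of moves, and a \emph{history} is a finite, possibly empty, one. The set of moves that occur infinitely often in $\rho$ is $\Inf(\rho)$.

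\begin{defi}[Deviation, exit]
An \emph{$i$-deviation} from a move $e$ is a move obtained from $e$ by changing the action of player $i$ only. Its target is an \emph{$i$-exit} of $e$. The $i$-exits of a path, or of a set of moves, are those of its moves.
\end{defi}

\begin{defi}[Expression, game]
A weight function $r:E\to\Q$ defines a \emph{lower atom} and an \emph{upper atom}:
\[
\underline r(\rho)=\liminf_{n}\frac1n\sum_{k<n}r(\rho_k),\qquad
\overline r(\rho)=\limsup_{n}\frac1n\sum_{k<n}r(\rho_k).
\]
An \emph{expression} is a formula built from atoms with $\min$, $\max$ and $+$. It is \emph{lower} (resp.\ \emph{upper}) if all its atoms are. A \emph{game} is an arena with an expression $\mu_i$ for each player $i$. It is \emph{unmixed} if each $\mu_i$ is lower or upper.
\end{defi}

Constants are atoms. Since $-\underline r=\overline{-r}$, the negative of an expression is an expression. All expressions are bounded and prefix-independent.

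\begin{defi}[$\eps$-SPE]
A \emph{strategy} of player $i$ maps each history to one of the actions available to $i$ at its last vertex. For a profile $\sigma$, let $\out\sigma_h$ be the play that $\sigma$ generates after the history $h$, and let $\sigma_{-i}$ be the strategies of the players other than $i$. The \emph{outcome} of $\sigma$ is the play generated after the empty history. A profile from $v_0$ is an \emph{$\eps$-SPE} if
$\mu_i(\rho)\le\mu_i(\out\sigma_h)+\eps$
for every history $h$ from $v_0$, every player $i$, and every continuation $\rho$ of $h$ in which the others follow $\sigma_{-i}$. An \emph{SPE} is a $0$-SPE.
\end{defi}

An instance of the \emph{$\eps$-SPE constrained existence problem} consists of a game, a rational $\eps\ge0$, and rational lower and upper thresholds for each player. The moves are listed explicitly, and numbers are written in binary. The question is whether the outcome of some $\eps$-SPE meets all the thresholds.

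\begin{ex}\label{e:main}
At $v_0$, player~$1$ moves either to a sink or to a vertex $w$. At $w$, player~$2$, whose payoff is constant, returns to $v_0$ by one of two moves $e_1,e_2$. The weights $(r_1,r_2)$ are $(2,-2)$ on $e_1$, $(-2,2)$ on $e_2$, $(-1,-1)$ on the loop of the sink, and zero elsewhere.

If $\mu_1=\max(\underline{r_1},\underline{r_2})$, then going to the sink is an SPE outcome. Indeed, by using $e_1$ and $e_2$ during alternating periods of rapidly growing length, player~$2$ holds both atoms to $-1$. If $\mu_1=\max(\overline{r_1},\overline{r_2})$, then player~$1$ secures $0$ by avoiding the sink, so no SPE outcome reaches it.
\end{ex}

We use three known tools. The first describes the possible values of atoms, following~\cite{CDE10,UW11}. A \emph{circulation} on a set $K$ of edges is a probability distribution $f$ on $K$ whose inflow and outflow agree at each vertex. Equivalently, it is a convex combination of uniform distributions on simple cycles. We write $r(f)=\sum_e f(e)r(e)$.

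\begin{lm}[App.~\ref{a:plays}]\label{l:plays}
Let $K$ be a nonempty strongly connected set of edges in a finite multigraph. Consider atoms with weight functions $r_1,\dots,r_D$. They take the values $m_1,\dots,m_D$ on some infinite path $\rho$ with $\Inf(\rho)=K$ if and only if there are circulations $f_1,\dots,f_D$ on $K$ such that, for all $k$ and $l$:
\begin{itemize}
\item $r_k(f_k)=m_k$;
\item $r_k(f_l)\ge m_k$ if the $k$-th atom is lower, and $r_k(f_l)\le m_k$ if it is upper.
\end{itemize}
The path can be chosen to start at any vertex of $K$ and to stay in $K$.
\end{lm}

\begin{pptn}[\cite{Kop06}]\label{p:kop}
Consider a finite turn-based two-player zero-sum game with real weight vectors. Suppose that one player wins exactly when some coordinate has a negative limit-inferior average. Then she has a memoryless strategy that wins from all her winning positions. The same holds with ``nonpositive'' in place of ``negative''.
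\end{pptn}

Both objectives are instances of Kopczy\'nski's theorem on concave objectives: their complements are prefix-independent and closed under shuffling.

The third tool concerns bit sizes. Call a polyhedron \emph{small} if it has polynomial dimension and is defined by non-strict rational inequalities that each have polynomial size. The number of inequalities is unrestricted, and sizes are relative to the instance. By~\cite[Theorem~10.2]{Sch86}, it is equivalent to be generated by points and rays of polynomial size. Hence intersections and projections of small polyhedra are small, and a nonempty small polyhedron has a point of polynomial size. A linear function of polynomial size that is bounded above on it attains its maximum at such a point.

\section{Requirements and negotiation}\label{s:nego}

Fix a game and $\eps\ge0$. We adapt the notions of~\cite{BRB21}. Since several players may act at one vertex, requirements are indexed by players as well as vertices. We also include $\eps$ in the definition of consistency.

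\begin{defi}[Requirement, consistency]
A \emph{requirement} is a family of real numbers $\lambda=(\lambda_i(v))_{i\in\Pi,v\in V}$. A play $\rho$ is \emph{$\lambda$-consistent} if $\mu_j(\rho)+\eps\ge\lambda_j(w)$ for every player $j$ and every $j$-exit $w$ of $\rho$.
\end{defi}

Every suffix of a $\lambda$-consistent play is $\lambda$-consistent.

\begin{defi}[Threat, negotiation]
A \emph{$\lambda$-threat} of \emph{level} $\alpha$ against $i$ from $v$ is a profile $\tau$ from $v$ such that:
\begin{itemize}
\item $\out\tau_h$ is $\lambda$-consistent for every history $h$ compatible with $\tau_{-i}$;
\item $\mu_i(\rho)\le\alpha$ for every play $\rho$ compatible with $\tau_{-i}$.
\end{itemize}
We define $\nego(\lambda)_i(v)$ as the infimum of the levels of such threats, with $\inf\emptyset=+\infty$.
\end{defi}

The next lemma is the concurrent counterpart of~\cite[Theorem~2]{BRB21}, and is proved by the same method.

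\begin{lm}[App.~\ref{a:link}]\label{l:link}
\begin{enumerate}
\item The outcome of every $\eps$-SPE is $\lambda$-consistent for some requirement $\lambda$ with $\nego(\lambda)\le\lambda$.
\item Suppose that, for all $i$ and $v$, there is a $\lambda$-threat of level $\lambda_i(v)$ against $i$ from $v$. Then every $\lambda$-consistent play from $v_0$ is the outcome of an $\eps$-SPE.
\end{enumerate}
\end{lm}

It remains to show that the infimum defining $\nego$ is attained, and to decide whether it lies below a given level.

\section{Negotiation schemes}\label{s:schemes}

In this section and the next, we fix a requirement $\lambda$, a player $i$ and a level $\alpha\in\R$. Deviations and exits are those of player $i$. Let $r=(r_1,\dots,r_d)$ be the weight functions of the atoms of $\mu_i$, and let $m(\rho)\in\R^d$ be the vector of values of these atoms. Then
\[
\mu_i(\rho)=g(m(\rho)),
\]
where $g$ is continuous, piecewise linear and non-decreasing. Moreover $g(c,\dots,c)\ge c$ for $c\ge0$. Vectors are compared coordinatewise.

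\subsection{Schemes}

\begin{defi}[Sketch, scheme]
A \emph{lasso} is a finite path whose last vertex repeats an earlier one, and which has no other repetition. A \emph{sketch} is a lasso or a possibly empty simple path. A \emph{scheme} on $Y\subseteq V$ assigns to each $w\in Y$ a sketch $s_w$ from $w$.
\end{defi}

A sketch has at most $|V|$ moves. So there are finitely many schemes, each of polynomial size.

\begin{defi}[Deviation graph]
The \emph{deviation graph} of a scheme on $Y$ has a node $(w,u)$ for each $w\in Y$ and each vertex $u$ of $s_w$. Each move $e$ of $s_w$, from $u$ to $u'$, gives:
\begin{itemize}
\item an arc $(w,u)\to(w,u')$ labelled $e$;
\item an arc $(w,u)\to(w',w')$ labelled $e'$, for each deviation $e'$ from $e$ whose target $w'$ lies in $Y$.
\end{itemize}
Arcs carry the weights of their labels.
\end{defi}

A \emph{restart} of a profile $\tau$ is either the empty history, or a history compatible with $\tau_{-i}$ whose last move deviates from $\tau$. Let $R$ be a nonempty set of restarts, and let $Y$ be the set of their last vertices. We call $R$ \emph{stable} if, starting from an element of $R$, following $\tau$ for a while and then deviating once into $Y$ always gives an element of $R$.

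\begin{lm}[App.~\ref{a:extract}]\label{l:extract}
Let $R$ be a stable set of restarts of $\tau$, with set of last vertices $Y$. Let $\Omega$ be a set of plays of one of the two forms in Proposition~\ref{p:kop}. Suppose that $\Omega$ contains every play with infinitely many prefixes in $R$. Then there is a scheme on $Y$ such that:
\begin{enumerate}
\item every infinite path of its deviation graph spells a play of $\Omega$;
\item for each $w\in Y$, there is $h\in R$ ending in $w$ such that $s_w$ uses only moves of $\out\tau_h$. If $s_w$ is a simple path, then moreover $\out\tau_h\notin\Omega$, and $\out\tau_h$ visits the last vertex of $s_w$ infinitely often.
\end{enumerate}
\end{lm}

\subsection{Viability}

A sketch is useful only if it can be continued in a way that all players accept.

\begin{defi}[Frame, plan, viability]
A \emph{frame} is a triple $(Y,Z,b)$, where $Y,Z\subseteq V$ are disjoint and $b\in\R^d$. A \emph{plan} for that frame is a $\lambda$-consistent play $\rho$ such that:
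\begin{itemize}
\item $\mu_i(\rho)\le\alpha$, and all exits of $\rho$ lie in $Y\cup Z$;
\item $m(\rho)\le b$, or $\Inf(\rho)$ has no exit in $Y$.
\end{itemize}
A lasso is \emph{viable} if it is a prefix of a plan. A simple path $s$ is \emph{viable} if $s\theta$ is a plan for some play $\theta$ that has no exit in $Y$. A scheme on $Y$ is \emph{viable} if all its sketches are.
\end{defi}

The set $Z$ will contain vertices from which threats are already available. The \emph{plain frame} on $Y$ is $(Y,\emptyset,b)$ with $b_k=\max_e r_k(e)$. For that frame, the second condition on plans always holds.

\begin{lm}[App.~\ref{a:viable}]\label{l:viable}
Fix $i$, $Y$, $Z$ and a sketch. The set of triples $(\lambda,\alpha,b)$ for which the sketch is viable is a finite union of small polyhedra, and is therefore closed. Deciding viability for rational parameters is in NP. Both statements also hold for the set of $\lambda$ such that some $\lambda$-consistent play from $v_0$ meets the thresholds.
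\end{lm}

We now describe how a viable scheme is played. Fix one witnessing plan for each viable sketch. To \emph{run} the scheme from $w\in Y$ is to follow $s_w$, repeating its cycle if it is a lasso, and to start again with $s_{w'}$ whenever $i$ deviates to some $w'\in Y$. To \emph{close} the run is to continue with the witnessing plan of the current sketch, from the first position at which that plan visits the current vertex. A run closes automatically at the end of a simple path; after that, no deviation into $Y$ is available.

The path played since the current sketch began, followed by the closing continuation, is again a plan. Indeed, it uses only moves of the witnessing plan and shares a suffix with it. Note also that only finitely many closing continuations are used.

\section{Analysis of the negotiation function}\label{s:analysis}

\subsection{Lower expressions}

A scheme \emph{excludes} a vector $t\in\R^d$ if no infinite path of its deviation graph satisfies $\underline{r_k}\ge t_k$ for all $k$.

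\begin{thm}[App.~\ref{a:lower}]\label{t:lower}
Let $\mu_i$ be lower, and let $v\in V$. The following are equivalent.
\begin{enumerate}
\item $\nego(\lambda)_i(v)\le\alpha$.
\item There is a set $Y\ni v$ such that every $t$ with $g(t)>\alpha$ is excluded by some scheme that is viable for the plain frame on $Y$.
\item There is a $\lambda$-threat of level $\alpha$ against $i$ from $v$.
\end{enumerate}
\end{thm}

A limit inferior is low as soon as the average is low infinitely often. The punishers can therefore deal with the vectors $t$ one after another.

\begin{ex}
In Example~\ref{e:main} with the lower expression, take $Y=\{w\}$ and $\alpha=-1$. The sketch that plays $e_1$ and then enters and loops on the sink excludes every $t$ with $t_2>-1$. The same sketch with $e_2$ excludes every $t$ with $t_1>-1$. Together they exclude all vectors with $g(t)>-1$, although neither does so alone.
\end{ex}

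\subsection{Upper expressions}

Given a frame $(Y,Z,b)$, a scheme on $Y$ \emph{respects} a direction $a\in\R_{\ge0}^d$ if $a\cdot\gamma\le a\cdot b$ whenever $\gamma$ is the mean weight vector of a cycle of its deviation graph.

\begin{thm}[App.~\ref{a:upper}]\label{t:upper}
Let $\mu_i$ be upper, and let $v\in V$. The following are equivalent.
\begin{enumerate}
\item $\nego(\lambda)_i(v)\le\alpha$.
\item There are disjoint nonempty \emph{layers} $Y_1,\dots,Y_L\subseteq V$, one of which contains $v$, and vectors $b^1,\dots,b^L$ with $g(b^l)\le\alpha$, with the following property. For each frame $(Y_l,\ Y_1\cup\dots\cup Y_{l-1},\ b^l)$, every direction $a\ge0$ is respected by some viable scheme.
\item There is a $\lambda$-threat of level $\alpha$ against $i$ from $v$.
\end{enumerate}
\end{thm}

Here the averages must be low at all late times. The punishers achieve this by repeatedly playing against the direction in which the accumulated weights exceed the bound.

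The two theorems show that, in unmixed games, the infimum defining $\nego$ is attained whenever it is finite. This is the property called \emph{steady negotiation} in~\cite{BRB21}.

\begin{cor}\label{c:char}
Consider an unmixed game. If $\nego$ has no fixed point among the real-valued requirements, there is no $\eps$-SPE. Otherwise it has a least one, $\lambda^*$, and the $\eps$-SPE outcomes are exactly the $\lambda^*$-consistent plays from $v_0$.
\end{cor}

\begin{proof}
By Lemma~\ref{l:link} and Theorems~\ref{t:lower} and~\ref{t:upper}, the $\eps$-SPE outcomes are the plays from $v_0$ that are consistent with some $\lambda$ satisfying $\nego(\lambda)\le\lambda$. The function $\nego$ is monotone and bounded below. If such requirements exist, their pointwise infimum $\lambda^*$ is therefore real-valued and satisfies $\nego(\lambda^*)\le\lambda^*$. Then $\nego(\lambda^*)$ is also such a requirement, so it equals $\lambda^*$.
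\end{proof}

\section{Conclusion: algorithm and complexity}\label{s:concl}

Our algorithm has three stages. It guesses a requirement, together with the sets and vectors of Theorems~\ref{t:lower} and~\ref{t:upper}. It then universally chooses a vector to exclude or a direction to respect. Finally, it guesses a viable scheme that answers this challenge.

\begin{thm}[App.~\ref{a:easy}]\label{t:easy}
For unmixed games, the $\eps$-SPE constrained existence problem is in $\Sigma_3^p$.
\end{thm}

This bound is tight.

\begin{thm}[App.~\ref{a:hard}]\label{t:hard}
The problem is $\Sigma_3^p$-hard, already for $\eps=0$ and turn-based games in which one player has a lower expression without sums, and every other player has a single lower atom.
\end{thm}

For simpler expressions, polynomially many schemes answer all challenges.

\begin{thm}[App.~\ref{a:np}]\label{t:np}
The problem is NP-complete for games in which each payoff is written either as a maximum of minima of lower atoms, or as a minimum of upper atoms. In particular, it is in NP for concurrent games in which each player has one mean-payoff, defined with either limit.
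\end{thm}

Finally, one player who uses both limits is enough to lose decidability.

\begin{thm}[App.~\ref{a:undec}]\label{t:undec}
For arbitrary expressions, the problem is undecidable, already for $\eps=0$ and turn-based two-player games without sums.
\end{thm}

The lower bounds in Theorems~\ref{t:hard} and~\ref{t:np} use lower atoms. For games that have only upper atoms, we claim only the upper bounds.

\appendix

\section{Proof of Lemma~\ref{l:plays}}\label{a:plays}

Suppose that $\Inf(\rho)=K$. Every accumulation point of the edge frequencies of the prefixes of $\rho$ is a circulation on $K$. Let $f_k$ be an accumulation point along a sequence of prefixes that realizes the $k$-th atom. These circulations satisfy the conditions.

Conversely, let $f_1,\dots,f_D$ be given, and fix a vertex $u$ of $K$. Every circulation on $K$ can be approximated by the frequencies of a closed walk at $u$ that uses exactly the edges of $K$. To see this, take one such walk and insert many copies of simple cycles in suitable proportions.

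Let $(k_p)$ cycle through $1,\dots,D$, and let $c_p$ be such a walk whose frequencies are within $1/p$ of $f_{k_p}$. Set $\rho=c_1^{n_1}c_2^{n_2}\cdots$, where
\[
n_p|c_p|\ge p\,\bigl(|c_1^{n_1}\cdots c_{p-1}^{n_{p-1}}|+|c_{p+1}|\bigr).
\]
At the end of block $p$, the frequencies are within $O(1/p)$ of $f_{k_p}$. Throughout block $p+1$, they are within $O(1/p)$ of the segment between $f_{k_p}$ and $f_{k_{p+1}}$. So the accumulation points include every $f_k$ and lie in the convex hull of the $f_k$. The $k$-th atom therefore has value $m_k$.\qed

\section{Proof of Lemma~\ref{l:link}}\label{a:link}

\emph{(1)} Let $\sigma$ be an $\eps$-SPE. For a history $h$, let $\beta_i(h)$ be the supremum of the payoffs that $i$ can obtain against $\sigma_{-i}$ after $h$. Let $\lambda_i(v)$ be the infimum of $\beta_i(h)$ over the histories that end in $v$. This number is real, since $v$ is accessible and payoffs are bounded.

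Let $w$ be a $j$-exit of $\out\sigma_h$. After $h$, player $j$ can produce a history $h'$ that ends in $w$. Hence
\[
\lambda_j(w)\le\beta_j(h')\le\beta_j(h)\le\mu_j(\out\sigma_h)+\eps .
\]
So all the plays $\out\sigma_h$ are $\lambda$-consistent. The profile induced by $\sigma$ after $h$ is therefore a $\lambda$-threat of level $\beta_i(h)$ against $i$. Taking infima gives $\nego(\lambda)\le\lambda$.

\medskip\noindent\emph{(2)} Fix threats $\tau^{i,v}$ of levels $\lambda_i(v)$. The profile $\sigma$ initially follows the given play. Whenever an unprescribed move leads to a vertex $w$, it reacts as follows.
\begin{itemize}
\item Suppose that only player $i$ deviated. If a threat against $i$ of level at most $\lambda_i(w)$ is in force, it remains in force. Otherwise $\tau^{i,w}$ starts.
\item If several players deviated, then $\tau^{j,w}$ starts, for an arbitrary $j$.
\end{itemize}
While a threat remains in force, only the player it punishes has deviated from it. So every play $\out\sigma_h$ is $\lambda$-consistent.

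Let $\rho\neq\out\sigma_h$ be a continuation of $h$ compatible with $\sigma_{-i}$. Its first deviation leads to an $i$-exit $w$ of $\out\sigma_h$. From then on, the threat in force is against $i$ and has level at most $\lambda_i(w)$. Each replacement strictly lowers that level, which takes finitely many values. A suffix of $\rho$ is therefore played against a single threat, and
$\mu_i(\rho)\le\lambda_i(w)\le\mu_i(\out\sigma_h)+\eps$.\qed

\section{Proof of Lemma~\ref{l:extract}}\label{a:extract}

The \emph{type} of $h\in R$ consists of the set $W$ of moves of $\out\tau_h$, the set $K=\Inf(\out\tau_h)$, and a flag recording whether $\out\tau_h\in\Omega$. There are finitely many types. Consider the following finite game between Prover and Challenger.
\begin{itemize}
\item At a position $w\in Y$, Prover chooses the type $T$ of some $h\in R$ that ends in $w$. The game goes to $(w,T)$.
\item At $(u,T)$, Prover proposes a move $e\in W$ from $u$. Challenger may accept it, and the game goes to $(u',T)$, where $u'$ is the target of $e$. He may instead play a deviation from $e$ with target $w'\in Y$, and the game goes to the position $w'$.
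\item If the flag of $T$ is false and $u$ is a vertex of $K$, Prover may instead \emph{stop} at $(u,T)$.
\end{itemize}
A proposal is always available, since $W$ is the set of moves of an infinite path through $u$. Prover wins if she stops, or if the moves played form a play of $\Omega$.

Proposition~\ref{p:kop} applies to this game. Represent stopping by a loop of weight $-1$ in all coordinates, and give weight zero to the steps that play no move. There are at most two such steps per move, so they do not change the sign of a limit-inferior average.

Prover wins from every $w\in Y$. She picks $h\in R$ ending in $w$, chooses its type, and proposes the moves of $\out\tau_h$. If the flag is false, she stops on reaching a vertex of $K$. After a deviation, the extended history belongs to $R$ by stability, and she proceeds from it in the same way. Suppose that she never stops. If there are finitely many deviations, the play ends with some $\out\tau_{h'}\in\Omega$. Otherwise, once preceded by $h$, it has infinitely many prefixes in $R$. In both cases it belongs to $\Omega$.

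Take a memoryless strategy that wins from all $w\in Y$. From $w$, let Challenger accept every proposal, until Prover stops or a vertex is repeated. This defines the sketch $s_w$, and (2) follows from the rules of the game. Every infinite path of the deviation graph spells a suffix of a play produced by this strategy, which gives (1).\qed

\section{Proof of Lemma~\ref{l:viable}}\label{a:viable}

Let $s\theta$ witness the viability of $s$, and let $K=\Inf(\theta)$. Replace $\theta$ by $p\theta'$, where $p$ is a simple path made of moves of $\theta$ that leads to a vertex of $K$, and $\theta'$ is a suffix of $\theta$ that starts there and stays in $K$. This preserves $K$ and the values of all atoms, and creates no exit. So it suffices to consider witnesses of this form.

Choose $p$, $K$, and the alternative that holds in the second condition on plans. For each $\min$ and $\max$ in the players' expressions, also choose an argument that attains it. These choices have polynomial size, and they determine the exits of all players.

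The conditions on where exits lie can now be checked directly. By Lemma~\ref{l:plays}, applied to the atoms of all players, the remaining conditions form a polynomial-size system of non-strict linear inequalities. Its unknowns are $\lambda,\alpha,b$, the values of the atoms, and the circulations. Its projection on $(\lambda,\alpha,b)$ is a small polyhedron, and the required set is the union of these projections over all valid choices. For rational parameters, we guess the choices and solve the linear program.

For the last statement, use the same argument with the empty path at $v_0$. The threshold inequalities replace the conditions that involve $\alpha$ and the frame.\qed

\section{Proof of Theorem~\ref{t:lower}}\label{a:lower}

The implication from (3) to (1) is immediate.

\medskip\noindent\emph{(1) implies (2).}
For each $n\ge1$, take a threat $\tau^n$ of level $\alpha+1/n$. The set of all its restarts is stable. After passing to a subsequence, we may assume that the set $Y\ni v$ of their last vertices does not depend on $n$.

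Let $g(t)>\alpha$, and let $n$ be large enough that $g(t)>\alpha+1/n$. Since $g$ is non-decreasing, every play compatible with $\tau^n_{-i}$ belongs to
\[
\Omega=\{\rho\mid \underline{r_k}(\rho)<t_k\text{ for some }k\}.
\]
Lemma~\ref{l:extract} gives a scheme on $Y$ that excludes $t$ and consists of lassos. Each lasso uses only moves of some $\out{\tau^n}_h$, so it can be continued by a suffix of that play. All exits of that play lie in $Y$. The scheme is therefore viable for the plain frame at level $\alpha+1/n$.

One scheme occurs for infinitely many $n$. By Lemma~\ref{l:viable}, it is viable at level $\alpha$.

\medskip\noindent\emph{(2) implies (3).}
Let $t^1,t^2,\dots$ list the rational vectors with $g(t)>\alpha$, each of them infinitely often. The threat proceeds in phases, starting at $v$.

In phase $p$, run a viable scheme that excludes $t^p$. Close the run as soon as the whole history has at least $p$ moves and, for some $k$, its average $r_k$-weight is less than $t^p_k$. The first deviation after closing leads into $Y$ and starts phase $p+1$. No run lasts forever, because its scheme excludes $t^p$.

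If $i$ stops deviating after some history, the remaining play is thus a suffix of a plan. It is $\lambda$-consistent and gives $i$ at most $\alpha$.

Now let $\rho$ contain infinitely many deviations. Then all phases occur. No run closes automatically, since no exit would remain afterwards. So for every rational $t$ with $g(t)>\alpha$, there is a $k$ with $m_k(\rho)\le t_k$. If $g(m(\rho))>\alpha$, continuity would give such a $t$ strictly below $m(\rho)$ in every coordinate, a contradiction. Hence $\mu_i(\rho)\le\alpha$.\qed

\section{Proof of Theorem~\ref{t:upper}}\label{a:upper}

Again (3) implies (1). We write $\mathbf1$ for the all-ones vector.

\medskip\noindent\emph{(1) implies (2).}
Fix $\delta>0$ and a threat $\tau$ of level $\alpha+\delta$. Let $X\ni v$ be the set of last vertices of its restarts. We split $X$ into layers. Let $Z\subsetneq X$ be the union of the layers built so far.

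\smallskip\emph{The next layer.}
For a restart $h$ that ends outside $Z$, let $R(h)$ be the set of restarts that extend $h$ with no further deviation into $Z$. It includes $h$ itself. Let $B(h)$ be the set of plays all of whose prefixes can be extended to elements of $R(h)$. Define
\[
b_k(h)=\sup\{m_k(\rho)\mid\rho\in B(h)\},
\]
with $b_k(h)=\min_e r_k(e)$ if $B(h)$ is empty. If $h'\in R(h)$, then $R(h')\subseteq R(h)$ and $b(h')\le b(h)$. We choose $h$ so that $b=b(h)$ satisfies
\begin{equation}\label{eq:b}
g(b-\delta\mathbf1)\le\alpha+\delta .
\end{equation}
If some $B(h)$ is empty, we take that $h$. Then $b\le m(\out\tau_h)$, and \eqref{eq:b} follows.

Otherwise, we take $h$ such that $\sum_k b_k(h)$ is within $\delta$ of its infimum over the restarts that end outside $Z$. Then $b(h')\ge b-\delta\mathbf1$ for all $h'\in R(h)$. Given $h'\in R(h)$, a coordinate $k$ and $n\ge1$, some play of $B(h')$ therefore has a prefix longer than $h'$ whose average $r_k$-weight exceeds $b_k-\delta-1/n$. That prefix extends to an element of $R(h')$. Repeat this step for $n=1,2,\dots$, and for each $k$ in turn. The limit is a play compatible with $\tau_{-i}$ on which $m\ge b-\delta\mathbf1$. This proves \eqref{eq:b}.

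The next layer $Y$ is the set of last vertices of $R(h)$. It is nonempty and disjoint from $Z$, and $R(h)$ is stable.

\smallskip\emph{Schemes for this layer.}
Let $h'\in R(h)$. All exits of $\out\tau_{h'}$ lie in $Y\cup Z$. If $\Inf(\out\tau_{h'})$ has an exit in $Y$, then $h'\out\tau_{h'}\in B(h)$, so $m(\out\tau_{h'})\le b$. Thus $\out\tau_{h'}$ is a plan for $(Y,Z,b)$ at level $\alpha+\delta$.

Given $a\ge0$, let $\Omega$ be the set of plays on which $a\cdot(r-b)$ has a nonpositive limit-inferior average. It contains every play with $m\le b$. In particular, it contains every play with infinitely many prefixes in $R(h)$. Lemma~\ref{l:extract} gives a scheme that respects $a$.

This scheme is viable at level $\alpha+\delta$. Each lasso can be continued by a suffix of the corresponding plan $\out\tau_{h'}$. For a simple path, that plan is not in $\Omega$, so it does not satisfy $m\le b$. Hence $\Inf(\out\tau_{h'})$ has no exit in $Y$, and we continue the path by a suffix that stays in this set of moves.

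\smallskip\emph{The limit.}
Let $\delta$ tend to $0$ along a sequence on which the layers are constant and their vectors, which are bounded, converge. By \eqref{eq:b}, the limits satisfy $g(b^l)\le\alpha$. For a given layer and direction, one scheme occurs infinitely often. It respects the direction for the limit vector, and it is viable for the limit parameters by Lemma~\ref{l:viable}.

\medskip\noindent\emph{(2) implies (3).}
By induction on $l$, we build a threat of level $\alpha$ from each vertex of $Y_l$. Let $(Y,Z,b)$ be the $l$-th frame. Any deviation into $Z$ starts a threat given by the induction hypothesis. Until then, the players proceed in phases.

Set $S_0=0$. In phase $p$, let $a_p=S_{p-1}^+$ be the coordinatewise positive part of $S_{p-1}$. Run a viable scheme that respects $a_p$ for $p$ moves, and then close the run, unless it has already closed automatically. Let $\Delta_p$ be the sum of $r-b$ over the moves of the run, and set $S_p=S_{p-1}+\Delta_p$. The next deviation into $Y$ starts phase $p+1$.

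If $i$ stops deviating before any deviation into $Z$, the remaining play is a suffix of a plan. So it only remains to bound the payoff of a play $\rho$ with infinitely many deviations, none of them into $Z$. On such a play, all phases occur, and the $p$-th run has exactly $p$ moves. The constants below do not depend on $p$.

\smallskip\emph{The runs.}
The $p$-th run is a path of a deviation graph that respects $a_p$. Removing its cycles leaves at most $|V|^2$ arcs. Hence $a_p\cdot\Delta_p\le C\|a_p\|$, where $\|\cdot\|$ is the Euclidean norm. We also have $\|\Delta_p\|=O(p)$, $\|a_p\|=O(p^2)$ and $S_p\le a_p+\Delta_p$. Therefore
\[
\|S_p^+\|^2\le\|a_p+\Delta_p\|^2\le\|S_{p-1}^+\|^2+O(p^2).
\]
Summing gives $\|S_p^+\|=O(p^{3/2})$.

\smallskip\emph{Between the runs.}
Between two runs, $\rho$ follows a prefix of a closing continuation and then deviates into $Y$. Either that continuation satisfies $m\le b$, or only finitely many of its positions have an exit in $Y$. There are finitely many continuations. So for each $\eta>0$ there is a constant $C_\eta$ such that, over the first $q$ moves of any such interval, each coordinate of $r-b$ sums to at most $\eta q+C_\eta$.

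\smallskip\emph{The total.}
Consider a prefix of $\rho$ of length $n$ that ends in phase $p$. Then $n\ge p(p-1)/2$. Over this prefix, each coordinate of $r-b$ sums to at most
\[
O(p^{3/2})+\eta n+pC_\eta=\eta n+o(n).
\]
Since $\eta$ is arbitrary, $m(\rho)\le b$. Hence $\mu_i(\rho)\le g(b)\le\alpha$.\qed

\section{Proof of Theorem~\ref{t:easy}}\label{a:easy}

For a pair $(i,v)$, ``condition (2)'' means item (2) of Theorem~\ref{t:lower} or~\ref{t:upper}, according to the kind of $\mu_i$, with $\alpha=\lambda_i(v)$. A \emph{witness} consists of a requirement $\lambda$ and, for each $(i,v)$, the set $Y$, or the layers and vectors, that appear in this condition. A witness is \emph{correct} if all conditions (2) hold and some $\lambda$-consistent play from $v_0$ meets the thresholds. By Lemma~\ref{l:link} and the two theorems, an instance is positive if and only if it has a correct witness.

\medskip\noindent\emph{Step 1: a polyhedral form of condition (2).}
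Fix a frame, and let $\mathcal S$ be its family of viable schemes. The mean weight vector of a simple cycle of a deviation graph has polynomial size.

Suppose that $\mu_i$ is lower. By Lemma~\ref{l:plays}, a scheme fails to exclude $t$ exactly when some strongly connected component of its deviation graph carries a circulation $f$ with $r(f)\ge t$. So the vectors that no scheme of $\mathcal S$ excludes form the set
\[
N=\bigcap_{S\in\mathcal S}\ \bigcup_{H}\ \bigl(\Conv(M_H)-\R_{\ge0}^d\bigr).
\]
Here $H$ ranges over the components of the deviation graph of $S$, and $M_H$ is the set of mean weight vectors of the simple cycles of $H$.

The set $N$ is a finite union of small polyhedra. Choosing an argument of each $\min$ and $\max$ splits them into small polyhedra on which $g$ is linear. If $\mathcal S$ is empty, condition (2) fails. If $N$ is empty, it holds. In the remaining case, $g$ is bounded above on $N$, and attains its maximum at a point $t^*$ of polynomial size. Condition (2) then reads
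\begin{equation}\label{eq:low}
g(t^*)\le\lambda_i(v).
\end{equation}

Suppose now that $\mu_i$ is upper. A \emph{selection} is a set $P$ obtained by choosing, for each $S\in\mathcal S$, the mean weight vector of one simple cycle of its deviation graph. No scheme of $\mathcal S$ respects $a$ exactly when some selection satisfies $a\cdot\gamma>a\cdot b$ for all $\gamma\in P$. By the separation theorem, every direction is therefore respected by some scheme if and only if
\begin{equation}\label{eq:up}
b\in\Conv(P)+\R_{\ge0}^d\quad\text{for every selection }P .
\end{equation}
For fixed $\mathcal S$, this defines a small polyhedron.

\medskip\noindent\emph{Step 2: witnesses of polynomial size.}
Take a correct witness. Keep its sets of vertices, and record its families $\mathcal S$. Regard $\lambda$ and the vectors $b^l$ as polynomially many unknowns, and impose the following constraints:
\begin{itemize}
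\item for each sketch of each recorded scheme, one polyhedron of Lemma~\ref{l:viable} that contains the current values;
\item one such polyhedron for the play that meets the thresholds;
\item the constraints \eqref{eq:low} and \eqref{eq:up} of the recorded families;
\item each inequality $g(b^l)\le\lambda_i(v)$, together with a region of linearity of $g$ that contains the current $b^l$.
\end{itemize}
These constraints define a nonempty small polyhedron, which has a rational point of polynomial size. At that point, all recorded schemes are still viable. By Step~1, they still suffice for condition (2). So this point gives a correct witness.

\medskip\noindent\emph{Step 3: challenges of polynomial size.}
Consider any witness of polynomial size. Suppose that condition (2) fails for a lower expression. If $\mathcal S$ is nonempty, it fails at $t^*$. Otherwise it fails at $(|\alpha|+1)\mathbf1$.

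Suppose that, for an upper expression, some direction is respected by no viable scheme. Then, for some selection $P$, the polyhedron
\[
\{a\ge0\mid a\cdot(\gamma-b)\ge1\text{ for all }\gamma\in P\}
\]
is nonempty. It is small, so there is such a direction of polynomial size.

\medskip\noindent\emph{Step 4: the algorithm.}
First, guess a witness of polynomial size, together with the certificate of Lemma~\ref{l:viable} for the thresholds. Check this certificate and the inequalities $g(b^l)\le\lambda_i(v)$.

Second, universally choose $(i,v)$ and a challenge of polynomial size. This is a vector $t$ with $g(t)>\lambda_i(v)$ if $\mu_i$ is lower, and a layer and a direction if $\mu_i$ is upper.

Third, guess a scheme and certificates of its viability. Exclusion is checked by one linear program per strongly connected component. Respect of a direction is checked by searching for a cycle of positive weight. Both checks take polynomial time. By Steps~2 and~3, this $\Sigma_3^p$ algorithm is correct.\qed

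\section{Proof of Theorem~\ref{t:hard}}\label{a:hard}

We reduce from the truth of formulas $\exists x\,\forall y\,\exists z\ \varphi$, where $\varphi$ is in conjunctive normal form. This problem is $\Sigma_3^p$-complete~\cite{Wra76}. Write $x=(x_1,\dots,x_n)$, and let $q$ be twice the total number of variables. The construction uses the clause gadget of~\cite{VCD15}, and players who can escape to a sink, as in~\cite{Umm08,BRB21}.

\medskip\noindent\emph{The arena.}
The players are $0$, $1$, and one player for each $x$-literal. The arena consists of a sink and two further parts.
\begin{itemize}
\item The \emph{test} contains $v_0$, one vertex for each clause, and a vertex $T_\ell$ for each literal $\ell$. At $v_0$, player $0$ moves to any clause or to the vertex $U_1$ below. At a clause, player $1$ moves to the sink, or to $T_\ell$ for a literal $\ell$ of that clause. Each $T_\ell$ leads back to $v_0$.
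\item The \emph{ring} contains vertices $U_1,\dots,U_n$ and a vertex $F_\ell$ for each $x$-literal. At $U_k$, player $1$ moves to $F_{x_k}$ or to $F_{\neg x_k}$. Both lead to $U_{k+1}$, where $U_{n+1}=U_1$.
\end{itemize}
For each $x$-literal $\ell$, player $\ell$ owns $T_\ell$ and $F_\ell$, and may also move from them to the sink. Inaccessible vertices are discarded.

\medskip\noindent\emph{The payoffs.}
The weight of a move depends only on the vertex it leaves. We write $[A]$ for the indicator of a vertex or set of vertices $A$. All atoms are lower.

Player $1$ has weight $0$ in the test and $1$ elsewhere. Player $\ell$ has weight $0$ at $F_{\neg\ell}$ and $1$ elsewhere.

Let $c$ be $2^n$ at the sink, $2n\cdot2^{k-1}$ at $F_{x_k}$, and $0$ elsewhere. Following an assignment $x$ around the ring gives $\underline c=\mathrm{code}(x):=\sum_k x_k2^{k-1}$. Let $B$ consist of the ring, the sink, and the vertices $T_\ell$ of the $x$-literals. Define
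\[
\psi=\min\Bigl(\ \underline{-[B]},\quad
\min_{u\in y}\max\bigl(\underline{-[T_u]},\underline{-[T_{\neg u}]}\bigr),\quad
\min_{z\text{-literals }\ell}\underline{[T_\ell]-[T_{\neg\ell}]}\ \Bigr)
\]
and
\[
\mu_0=\max\bigl(\underline c,\ 2^n(1+3q\,\psi)\bigr).
\]
The increasing affine map can be pushed into the weights, so $\mu_0$ is a lower expression without sums. Its second argument is nonpositive when $\psi\le-1/(3q)$. This is the case on every play that leaves the test.

We claim that the formula is true if and only if some SPE has an outcome with $\mu_0\le2^n-1$. All other thresholds are taken to be vacuous.

\medskip\noindent\emph{If the formula is true.}
Fix $x$ and a map $y\mapsto z(y)$ that witness it. Player $0$ always moves to the ring. Player $\ell$ moves to the sink exactly when $\ell$ is false under $x$. In the ring, player $1$ follows $x$.

Assign a valuation of $y$ to each time interval $[p!,(p+1)!)$, so that every valuation is used infinitely often. During an interval assigned to $y$, player $1$ answers each clause with a literal that is true under $(x,y,z(y))$.

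We first show that $\psi\le-1/(3q)$ on every play that stays in the test and eventually follows this strategy of player~$1$. Fix $y$. Literal vertices take up a third of the time. So some literal $\ell$, true under $(x,y,z(y))$, has the following property: at the ends of infinitely many intervals assigned to $y$, the frequency of $T_\ell$ is at least $1/(3q)-o(1)$, and that of $T_{\neg\ell}$ is $o(1)$.

If, for some $y$, this is an $x$-literal or a $z$-literal, then the first or the third argument of $\psi$ is at most $-1/(3q)$. Otherwise, every valuation of $y$ satisfies a $y$-literal $\ell$ with $\underline{-[T_\ell]}\le-1/(3q)$. Then both literals of some variable satisfy this inequality, since otherwise we could choose a valuation that avoids all such literals. So the second argument of $\psi$ is at most $-1/(3q)$.

We now check each player in an arbitrary subgame.
\begin{itemize}
\item Player $1$ receives $1$ whatever he does, since the play leaves the test.
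\item A player $\ell$ that is true under $x$ receives the maximal payoff $1$.
\item A player $\ell$ that is false under $x$ receives $1$ if the subgame starts at one of his vertices. Otherwise the play never reaches them.
\item If the play does not reach $v_0$, player $0$ has no influence. If it does, he receives $\mathrm{code}(x)$. By deviating, he either enters the ring later, with the same payoff, or stays in the test and receives $0$.
\end{itemize}
The profile is thus an SPE, and its outcome has $\mu_0=\mathrm{code}(x)\le2^n-1$.

\medskip\noindent\emph{If such an SPE $\sigma$ exists.}
No play $\out\sigma_h$ stays in the test, since player $1$ would move to the sink. If it ends in the sink, player $0$ receives $2^n$.

Suppose that it ends in the ring. If it visits $T_\ell$ or $F_\ell$ for an $x$-literal $\ell$, then player $\ell$ must receive $1$, so the frequency of $F_{\neg\ell}$ tends to $0$. The frequencies of $F_\ell$ and $F_{\neg\ell}$ have a sum tending to $1/(2n)$. Hence the play determines an assignment $x$, all the $x$-literals that it visits are true under $x$, and player $0$ receives $\mathrm{code}(x)$.

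Among the histories that end in $v_0$, choose $h$ minimizing $\mu_0(\out\sigma_h)$. Only finitely many values occur, and the minimum is less than $2^n$. So it equals $\mathrm{code}(x)$ for a unique $x$.

Let $h'$ extend $h$ with the other players following $\sigma_{-0}$, and suppose that $h'$ ends at a clause. The equilibrium condition at $h$ gives $\mu_0(\out\sigma_{h'})\le\mathrm{code}(x)$. Therefore $\out\sigma_{h'}$ avoids the sink and returns to $v_0$. By minimality, its payoff is exactly $\mathrm{code}(x)$, so its assignment is $x$. Thus, as long as player $0$ keeps choosing clauses after $h$, the play stays in the test and visits no $x$-literal that is false under $x$.

Assume, for a contradiction, that for some $y$ no $z$ satisfies $\varphi(x,y,z)$. For each variable $u$ of $z$, let $D_u$ be the number of visits to $T_u$ since $h$, minus the number of visits to $T_{\neg u}$. At each visit to $v_0$, player $0$ defines $z$ by making $u$ true exactly when $D_u=0$. He then chooses a clause that is false under $(x,y,z)$.

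The answer is a false literal, so it is not an $x$-literal. A false $z$-literal changes some $D_u$ from $0$ to $-1$, or from $-1$ to $0$. Hence every $D_u$ stays in $\{-1,0\}$. Moreover, the play never visits $B$ or a $y$-literal that is true under $y$. So $\psi=0$, and player $0$ receives $2^n>\mathrm{code}(x)$. This contradicts the equilibrium condition at $h$. The formula is therefore true.\qed

\section{Proof of Theorem~\ref{t:np}}\label{a:np}

NP-hardness holds already for turn-based games with one lower atom per player~\cite[Theorem~5]{BRB21}. For membership in NP, we guess a witness of polynomial size as in Appendix~\ref{a:easy}. It remains to certify condition (2) without a universal choice.

\medskip\noindent\emph{Maxima of minima of lower atoms.}
Let $g(t)=\max_{J\in\mathcal J}\min_{k\in J}t_k$. We claim that condition (2) holds if and only if, for each $J\in\mathcal J$, there is a viable scheme in whose deviation graph no strongly connected component carries a circulation $f$ with $r_k(f)>\alpha$ for all $k\in J$.

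Such a scheme excludes every $t$ with $\min_{k\in J}t_k>\alpha$, which proves one direction. For the other, apply condition (2) to the vector with $t_k=\alpha+\delta$ for $k\in J$ and $t_k=\min_e r_k(e)$ otherwise. One scheme excludes this vector for arbitrarily small $\delta>0$, and that scheme has the required property. So we guess $|\mathcal J|$ schemes with certificates of viability, and check them by linear programming.

\medskip\noindent\emph{Minima of upper atoms.}
Let $g(b)=\min_k b_k$. In each layer, choose $k$ with $b_k\le\alpha$. Raise every other coordinate $b_{k'}$, if necessary, to $\max_e r_{k'}(e)$. This preserves condition (2) and the polynomial size of the witness. For such a vector, a scheme that respects the $k$-th unit vector respects every direction. So it suffices to guess a vector of this form and one viable scheme for each layer.\qed

\section{Proof of Theorem~\ref{t:undec}}\label{a:undec}

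Velner~\cite{Vel15} proves the following problem undecidable. The input is a finite turn-based two-player arena, together with a positive Boolean combination of conditions $\underline r\ge0$ and $\overline r\ge0$. The question is whether player $1$ has a strategy that enforces this combination.

Replacing $\wedge$ and $\vee$ by $\min$ and $\max$, we write the condition as $f\ge0$ for an expression $f$. Set $\mu_1=0$ and $\mu_2=\max(0,-f)$. We show that player $1$ can enforce $f\ge0$ if and only if some SPE has an outcome with $\mu_2=0$.

If $\sigma$ is such an SPE, then player $2$ cannot obtain a positive payoff against $\sigma_1$. So $\sigma_1$ enforces $f\ge0$.

Conversely, fix a strategy that enforces $f\ge0$. As long as player $1$ has not deviated from it, she follows it and player $2$ plays arbitrarily. Once she has deviated, both players follow a play that maximizes $\mu_2$ from the current vertex, and they choose a new such play after each further deviation. A maximizing play exists, because the vectors of values of atoms form a compact set by Lemma~\ref{l:plays}. By prefix-independence, its suffixes are also maximizing.

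Player $1$ is indifferent in every subgame. Before she deviates, player $2$ receives $0$ whatever he does. Afterwards, he receives the largest payoff still available. The profile is therefore an SPE whose outcome has $\mu_2=0$.\qed

\end{document}
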